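# EXACT AND STABLE GROUP RECOVERY FROM $\tfrac12 n^{3/2}$ OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Completing the table of a group of order $n$ with the HyperCube factorization amounts to deducing $n^2$ matrix identities from a sample of them. The best known guarantee under Bernoulli sampling uses $\sqrt6\,n^{3/2}\sqrt{\log(8n^2/\delta)}$ entries for failure probability $\delta$, and covers exact global minimizers on clean data. We show that $0.495\,n^{3/2}$ entries suffice, for the same objective and every group of large order. At sampling rates $0.495/\sqrt n\le p\le 1/2$, recovery fails with probability $(3+o(1))\,n(1-p)^n$, which is asymptotically the chance that some row, column or output is never observed. At the same sample size, the observed multiplication laws satisfy a restricted isometry inequality in every matrix dimension. Consequently, bounded parameters that are $\varepsilon$-optimal per observation, on data with a fraction $\eta$ of adversarial labels, mispredict only an $O(\varepsilon+\eta)$ fraction of the table. The proofs compare left translations through three-coloured triangulations of bounded size, whose enumeration by Tutte supplies the constant.

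## 1 INTRODUCTION AND MOTIVATION

A model fitted to part of a group table generalizes when the identities it learns on the sample force the remaining ones. For HyperCube with gradient-sensitivity regularization, Anonymous (2026) made this precise. After rescaling, a global minimizer consists of unitary matrices with $A_aB_b=D_{ab}$ at each observed pair. Their main theorem extends these laws to all pairs when entries are sampled with probability $p$ and $np^2\ge 6\log(8n^2/\delta)$. They ask whether the resulting order $n^{3/2}\sqrt{\log n}$ is necessary.

Their proof requires certain graphs of mean degree $np^2$ to be connected, so it cannot avoid the logarithm. It also passes exact equalities along paths, and does not treat optimization error or incorrect labels.

We answer their question negatively and prove a guarantee that tolerates both kinds of error. Our results hold whenever $np^2\ge\beta$ for a fixed

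$$\beta>\beta_*:=\frac{125}{512},\qquad \sqrt{\beta_*}=0.4941\ldots$$

Near $\beta_*$, the earlier comparison graphs have mean degree below $1/4$.

### 1.1 Summary of results

- **Exact recovery.** For large $n$, an expected $\max\{0.495\,n^{3/2},\ n\log(4n/\delta)\}$ observations suffice, and the failure probability is determined asymptotically (Theorem 7 and Corollary 8). At $\delta=e^{-\sqrt n}$, the sample size drops from about $\sqrt6\,n^{7/4}$ to $(1+o(1))n^{3/2}$, which is optimal for this objective.
- **Restricted isometry.** For all unitary tuples of all dimensions, the mean squared violations of the observed laws and of all laws agree up to constant factors (Theorem 6).
- **One mask for all tables.** Even if the table is chosen after the mask, every global minimizer is exact outside an $O(\log n/\sqrt n)$ fraction of pairs (Theorem 9).
- **Stable recovery.** For slices of bounded operator norm, prediction error is at most linear in optimization error and label corruption (Theorem 10). The norm bound cannot be dropped (Proposition 11).

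**Scope.** At fixed confidence we remove the logarithm but do not lower the exponent $3/2$, and we do not claim that $\beta_*$ is optimal. The results are asymptotic and give no useful numerical bound for small groups.

## 2 RELATED WORK

**Table Completion.** Huh (2025) introduced HyperCube, Huh et al. (2025) analyzed fully observed tables through a Matrix AM–GM inequality, and Huh (2026) posed table completion as an open problem. We use the sampled objective of Anonymous (2026), as well as their idea of comparing the relative matrices $A_{ga}A_a^\dagger$ and $D_{gz}D_z^\dagger$. Balister et al. (2026) show that about $\frac n3\log n$ random entries identify a table among all group tables. That information-theoretic result does not control HyperCube, whose minimizers range over matrix tuples that need not come from a group of order $n$.

**Random Complexes.** Deducing unobserved laws parallels proving that a random 2-complex is simply connected. There, Babson et al. (2011) used a connectivity argument with a logarithmic loss. Gundert & Wagner (2016) removed the loss using large components, as did Antoniuk et al. (2014) for random triangular groups. Korándi et al. (2016) improved the constant. Luria & Peled (2022) improved it further by combining an enumeration of triangulations with Janson's inequality, and we borrow this combination. In our setting, one observation supplies all translates of a triangle, so faces are dependent. We also keep the triangulations of bounded size, which makes the stability constant independent of $n$.

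**Stability and Property Testing.** Gowers & Hatami (2017) treat approximate representations using the whole table, and Mittal & Roy (2024) use structured tests built from small-bias sets. Chapman & Lubotzky (2023) and Chapman & Peled (2025) study related stability questions for complexes with permutation coefficients. Theorem 6 concerns an unstructured random sample and unitary coefficients of arbitrary dimension.

## 3 PROBLEM SETTING

### 3.1 Completion task

Let $G$ be a group of order $n$ with identity $e$. A *cell* is a pair $(a,b)\in G^2$. A Bernoulli-$p$ mask $\Omega$ contains each cell independently with probability $p$, and $\bar m=pn^2$. Each observed cell has a label $y_{ab}\in G$. Except in Theorem 10, $y_{ab}=ab$.

A *line* is a row, a column, or the set of cells with a given product. We index the $3n$ lines by three copies $G_A,G_B,G_D$ of $G$, so that $(a,b)$ lies on $a\in G_A$, $b\in G_B$ and $ab\in G_D$. Each line has $n$ cells, and two lines share at most one cell.

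### 3.2 Operator-valued factorization and objective

On $d\times d$ matrices, write $\operatorname{tr}=\frac1d\operatorname{Tr}$ and $\|X\|^2=\operatorname{tr}X^\dagger X$. The parameters $\Theta=(A_a,B_b,C_c)$ are complex $n\times n$ *slices*, one for each line. The scores are $T_{abc}=\operatorname{tr}(A_aB_bC_c)$. Put $r(X,Y,Z)=\|XY\|^2+\|YZ\|^2+\|ZX\|^2$. For $\lambda>0$, the objective is

$$\mathcal J(\Theta)=\sum_{(a,b)\in\Omega}\Big[\sum_{c\in G}\big|\mathbf 1_{\{c=y_{ab}\}}-T_{abc}\big|^2+\lambda\, r(A_a,B_b,C_{y_{ab}})\Big].\tag{1}$$

Let $s\in(0,1)$ solve $s^3+2\lambda s=1$, and put $\phi=(1-s^3)^2+3\lambda s^4$. We say that $\Omega$ *recovers* $G$ if every global minimizer satisfies $T_{abc}=s^3\mathbf 1_{\{ab=c\}}$ on $G^3$.

### 3.3 Symmetries and the regular tuple

The gauge change $(A,B,C)\mapsto(UAV^\dagger,VBW^\dagger,WCU^\dagger)$, with $U,V,W$ unitary, preserves scores and objective. Permuting rows, columns and outputs only reindexes slices, so all results also hold for group isotopes.

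If $\rho$ is the regular representation, the *regular tuple* $(s\rho(a),s\rho(b),s\rho(c)^\dagger)$ has scores $s^3\mathbf 1_{\{ab=c\}}$. It costs $\phi$ at a correctly labelled cell and $\phi+2s^3$ at an incorrectly labelled one.

Throughout, $\beta>\beta_*$ is fixed and $n\ge n_0(\beta)$. Positive constants $K,\kappa$, and those implicit in $\lesssim$, may change between occurrences. They depend only on $\beta$, and on $\lambda$ and the norm bound $R$ where these appear.

## 4 IDENTIFIABILITY AND SAMPLE COMPLEXITY

### 4.1 Quantitative locking

We first strengthen the equality case of the Matrix AM–GM inequality to a dimension-free estimate.

**Lemma 1 (Stable locking).** *Let $X,Y,Z$ be $d\times d$ matrices of operator norm at most $R$, with unitary polar factors $\bar X,\bar Y,\bar Z$. Put $\xi=|1-\operatorname{tr}XYZ|^2+\lambda r(X,Y,Z)-\phi$. Then $|\operatorname{tr}XYZ-s^3|^2\le\xi$, and*

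$$\|X-s\bar X\|+\|Y-s\bar Y\|+\|Z-s\bar Z\|+\|\bar X\bar Y\bar Z-I\|\le K(\lambda,R)\sqrt\xi .$$

The proof is in Appendix A. In particular, each summand of (1) is at least $\phi$. For clean labels, the regular tuple attains this bound, so the global minimizers are exactly the tuples attaining it at every observed cell. At such a cell,

$$A_a/s,\ B_b/s,\ C_{ab}/s\ \text{ are unitary},\qquad A_aB_bC_{ab}=s^3I,\qquad T_{abc}=s^3\mathbf 1_{\{ab=c\}}\ \ (c\in G).\tag{2}$$

This is the exact locking result of Anonymous (2026). The characterization also shows that recovery persists when observations are added.

A *unitary tuple* is a triple of maps $A,B,D:G\to\mathrm U(d)$. Its *defect* at a cell is

$$\Delta(a,b)=\|A_aB_b-D_{ab}\|.$$

If every line is observed, rescaling a global minimizer and setting $D=C^\dagger$ gives a unitary tuple with $\Delta=0$ on $\Omega$.

### 4.2 Triangulated comparisons

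Consider a triangulated disc or sphere whose vertices are properly coloured $0,1,2$. A *marking* assigns an element $x_v\in G$ to each vertex. An edge $vv'$, where $v$ has the smaller colour, *carries* the line $x_v^{-1}x_{v'}$. This line is read in $G_A$, $G_B$ or $G_D$ for the colour pairs $01$, $12$ or $02$, respectively. The three lines around a triangle with marks $x_0,x_1,x_2$ meet in its cell $(x_0^{-1}x_1,x_1^{-1}x_2)$.

**Lemma 2 (Defects add).** *In a marked disc bounded by a triangle, the defect of the boundary cell is at most the sum of the defects of the faces.*

*Proof.* Put on each edge the matrix of its line, inverted when the edge is traversed towards the smaller colour. The product around the boundary is a product of conjugates of the face products or their inverses, one for each face. On unitaries, $W\mapsto\|W-I\|$ is subadditive and invariant under conjugation and inversion. □

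Let $\tau_N$ count three-coloured triangulated discs with triangular boundary, $N$ interior vertices and no multiple edges, up to colour-preserving isomorphism. Each has $2N+1$ faces.

**Lemma 3 (Tutte, 1963).** *For every $\beta'>125/512$, the sequence $\tau_N(\beta')^N$ is unbounded.*

Appendix B.1 recalls how this follows from Tutte's formulas. Fix $\theta=1/4000$, a number $\beta'\in(\beta_*,\beta)$, and $N$ such that

$$\theta^2\tau_N^2(\beta')^{2N+1}\ge24.\tag{3}$$

**Definition 4 (Diagrams and joining sets).** A *shape* is an ordered pair of discs counted by $\tau_N$, glued along their boundary edge $vw$ of colours $1,2$. Its other two boundary vertices $u,u'$ have colour $0$. It has $2N+4$ vertices and $L=4N+2$ faces.

For $g\ne e$, a *$g$-diagram* is a marked shape with $x_u=e$ and $x_{u'}=g^{-1}$ whose edges carry distinct lines. Its *ends* are $x_v\in G_A$ and $x_w\in G_D$. Its *support* is the set of its $L$ distinct face cells.

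For $S\subseteq G^2$, let $\mathcal K_g(S)$ be the simple bipartite graph on $G_A\cup G_D$ that joins the ends of each $g$-diagram supported in $S$. Call $g\neq e$ *joined* if this graph has an edge between any $X\subseteq G_A$ and $Z\subseteq G_D$ of sizes at least $\theta n$. Call $S$ *joining* if at least $(1-\theta)n$ elements are joined.

If a $g$-diagram has ends $a,z$, its two discs have boundary cells $(a,b)$ and $(ga,b)$, where $b=a^{-1}z$. Cancelling $B_b$ and applying Lemma 2 gives

$$\|A_{ga}A_a^\dagger-D_{gz}D_z^\dagger\|\le\Delta(a,b)+\Delta(ga,b)\le\sum_{\zeta\in\text{support}}\Delta(\zeta).\tag{4}$$

The comparisons of Anonymous (2026) are the case $N=0$. Taking $N$ large but fixed makes the expected number of diagrams at a vertex as large as we wish.

**Proposition 5 (Existence of a skeleton).** *Let $p_0=\sqrt{\beta/n}$. With probability at least $1-e^{-\kappa n^{3/2}}$, a Bernoulli-$p_0$ mask contains a joining set $S$ in which each cell belongs to at most $K\sqrt n$ diagrams supported in $S$, counted over all $g$.*

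We call such a set a *skeleton*. The proof is in Appendix B.

### 4.3 Restricted isometry for multiplication laws

**Theorem 6 (Observed laws control all laws).** *Let $np^2\ge\beta$. With probability at least $1-e^{-\kappa\sqrt n}$, every line has between $pn/2$ and $2pn$ observed cells, and every unitary tuple of every dimension satisfies*

$$\frac pK\sum_{\zeta\in G^2}\Delta(\zeta)^2\le\sum_{\zeta\in\Omega}\Delta(\zeta)^2\le98p\sum_{\zeta\in G^2}\Delta(\zeta)^2 .$$

*Proof sketch.* For each joined $g$, the graph $\mathcal K_g(S)$ contains an expander on almost all its vertices. By (4), the relative matrices on that expander are close to a single unitary. Observed cells then extend this control to all lines in four rounds. The full proof is in Appendix C.

### 4.4 Passive Bernoulli recovery

**Theorem 7 (Exact recovery and its failure probability).** *Fix $\beta>125/512$. Uniformly over groups $G$ of order $n$, over $\lambda>0$, and over $\sqrt{\beta/n}\le p\le1/2$,*

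$$\boxed{\ \mathbb P(\Omega\text{ does not recover }G)=(3+o(1))\,n(1-p)^n.\ }$$

*Moreover, outside an event of probability $(3+o(1))n(1-p)^n$, every line is observed and every unitary tuple with $\Delta=0$ on $\Omega$ has the form*

$$A_a=U_aP,\qquad B_b=P^\dagger U_bQ,\qquad D_c=U_cQ\tag{5}$$

*for a unitary representation $U$ of $G$ and fixed unitaries $P,Q$.*

Coverage and (5) are the only consequences of the good-mask event needed for Theorem 9 of Anonymous (2026). Its three conclusions about the constrained programs therefore hold at this sampling rate too.

**Corollary 8 (Expected pair count).** *Let $n$ be large and $\log(4n/\delta)\le n/2$. Recovery has probability at least $1-\delta$ whenever*

$$\bar m\ge\max\{0.495\,n^{3/2},\ n\log(4n/\delta)\}.$$

*If $\frac12\sqrt n\le\log(1/\delta)=o(n)$, the least sufficient $\bar m$ is $(1+o(1))\,n\log(1/\delta)$.*

The failure probability in Proposition 5 is small enough for a union bound over all targets.

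**Theorem 9 (One mask for all tables).** *Let $np^2\ge\beta$. With probability at least $1-e^{-n}$, the following holds for every group isotope $\circ$ on the $n$ symbols. Each global minimizer of its objective has scores $T_{abc}=s^3\mathbf 1_{\{a\circ b=c\}}$ for all $c$, except on a fraction at most $20\log n/(pn)$ of the pairs $(a,b)$.*

These three statements are proved in Appendix D.

### 4.5 Approximate minimizers and corrupted labels

Let $\mathcal B_R$ be the set of parameters whose slices have operator norm at most $R$.

**Theorem 10 (Stable recovery).** *Fix $\lambda>0$ and $R\ge1$, and suppose the event of Theorem 6 holds. Let the labels be wrong on an arbitrary set of at most $\eta|\Omega|$ cells. If $\Theta\in\mathcal B_R$ satisfies $\mathcal J(\Theta)\le\min_{\mathcal B_R}\mathcal J+\varepsilon|\Omega|$, then*

$$\frac1{n^2}\sum_{a,b}\max_c\big|T_{abc}-s^3\mathbf 1_{\{ab=c\}}\big|^2\le K(\varepsilon+\eta).$$

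*In particular, $ab$ is the unique maximizer of $c\mapsto\operatorname{Re}T_{abc}$ on all but a fraction $4Ks^{-6}(\varepsilon+\eta)$ of the pairs.*

**Proposition 11 (A norm bound is needed).** *Let $p=\sqrt{\beta/n}$, let the labels be clean, and suppose every line has at most $2pn$ observed cells. Some $\Theta$ with $\mathcal J(\Theta)\le(\phi+O(n^{-1/2}))|\Omega|$ mispredicts a fraction $1-O(n^{-1/2})$ of the pairs.*

Both proofs are in Appendix E.

## 5 CONCLUSION

Fewer than $\frac12n^{3/2}$ random entries make every global minimizer of the HyperCube objective recover a large group table. From that sample size on, almost every failure comes from an unobserved line. The same observations control bounded approximate minimizers under adversarial label errors.

**Open questions.** At fixed confidence, the threshold for (1) lies between orders $n\log n$ and $n^{3/2}$. Our comparison argument never uses the size of the slices, and a smaller exponent may require doing so. It also remains open whether gradient descent reaches the bounded sublevel sets of Theorem 10.

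## A PROOF OF STABLE LOCKING

*Proof of Lemma 1.* Let $t=\operatorname{tr}XYZ$. Expanding $|1-t|^2$ around $s^3$ and using $1-s^3=2\lambda s$ gives

$$\xi=|t-s^3|^2+\lambda s^4\,h(X/s,Y/s,Z/s),\qquad h(X,Y,Z):=r(X,Y,Z)+1-4\operatorname{Re}\operatorname{tr}XYZ.$$

Divide the three matrices by $s$, so that their operator norms are at most $R'=R/s$. We show that $h\ge0$ and that, after a gauge change, each matrix is within $O(\sqrt h)$ of $I$. This suffices because a polar factor is a nearest unitary.

**Triangular form.** A gauge change makes $X,Y,Z$ upper triangular. This is the periodic Schur form (Bojanczyk et al., 1992). For invertible matrices, use orthonormal bases adapted to a complete flag $\mathcal F$ invariant under $XYZ$, to $Z\mathcal F$ and to $YZ\mathcal F$. The general case follows by compactness.

Now $h$ is the average of the scalar quantities $h(x_i,y_i,z_i)$ over the diagonal, plus the squared norms of the strictly upper triangular parts of $XY$, $YZ$ and $ZX$.

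**Diagonal entries.** For scalars, put $\alpha_1=|xy|$, $\alpha_2=|yz|$ and $\alpha_3=|zx|$. Then

$$h(x,y,z)=(\alpha_1-\alpha_2)^2+(\alpha_3-1)^2+2(\sqrt{\alpha_1\alpha_2}-\sqrt{\alpha_3})^2+4(|xyz|-\operatorname{Re}xyz).$$

Thus $h\ge0$ and, by symmetry, $|\alpha_j-1|^2\le h(x,y,z)$ for each $j$.

Suppose $h(x,y,z)\le1/4$. The identity $|x|^2=\alpha_1\alpha_3/\alpha_2$, its analogues, and the last term above show that $(x,y,z)$ is within $O(\sqrt{h(x,y,z)})$ of three unit complex numbers with product $1$. When $h(x,y,z)>1/4$, the same conclusion follows from boundedness.

A diagonal gauge change turns all these unit triples into $(1,1,1)$. Hence the diagonals of $X,Y,Z$, and the full matrices $XY,YZ,ZX$, are within $O(\sqrt h)$ of $I$.

**Off-diagonal entries.** The identities

$$X-Z=X(I-YZ)+(XY-I)Z,\qquad X^2-I=(X-Z)X+(ZX-I)$$

give $\|X^2-I\|\lesssim\sqrt h$. Let $2F$ be the strictly upper triangular part of $X$. Then $\|F\|_{\rm op}\le R'$ and $\|X-(I+2F)\|\lesssim\sqrt h$. Therefore $\|(I+F)F\|\lesssim\sqrt h$.

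The singular values $\sigma_i$ of $I+F$ have product $1$, so

$$\|F\|^2=\frac1d\sum_i(\sigma_i^2-1-2\log\sigma_i).$$

Each summand is nonnegative. It is at least $2R'^2$ when $\sigma_i<\sigma_*:=e^{-R'^2-1/2}$. The spectral projection $\Pi$ of $|I+F|$ onto $[0,\sigma_*)$ thus satisfies $\operatorname{tr}\Pi\le\|F\|^2/(2R'^2)$. It follows that

$$\|F\|^2=\|\Pi F\|^2+\|(I-\Pi)F\|^2\le\tfrac12\|F\|^2+\sigma_*^{-2}\|(I+F)F\|^2.$$

Hence $\|X-I\|\lesssim\sqrt h$. The same argument applies to $Y$ and $Z$. □

## B CONSTRUCTION OF THE SKELETON

### B.1 The enumeration constant

*Proof of Lemma 3.* Tutte (1963) counts rooted bicubic maps, which are dual to rooted three-colourable triangulations of the sphere with multiple edges allowed. With $x$ marking half the number of triangles, his formulas are

$$M(x)=\frac{(1-8x)^{3/2}-1+12x-24x^2}{32x^2},\qquad M(x)=\Psi\big(x(1+M(x))^3\big),$$

where $\Psi(z)=\sum_N\tau_Nz^{N+1}$. The second formula expresses the replacement of edges of a simple triangulation by triangulated digons.

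At $x=1/8$, we have $M=1/4$ and $x(1+M)^3=125/512$. If $\tau_N(\beta')^N$ were bounded, $\Psi$ would be analytic at $125/512$. Differentiation gives

$$M'\big(1-3x(1+M)^2\Psi'\big)=(1+M)^3\Psi'.$$

As $x\uparrow1/8$, the derivative $M'$ stays finite and the right side has a positive limit. The bracket therefore has a nonzero limit. The implicit function theorem would then continue $M$ analytically through $1/8$, contrary to its formula. □

### B.2 Overlaps between diagrams

Put $q=\sqrt{\beta'/n}$. Set operations on diagrams refer to their supports.

**Lemma B.1 (Counting and overlaps).** *There is a constant $K_1\ge1$ such that the following hold for every $g\ne e$.*

1. *If $|X|,|Z|\ge\theta n$, at least $\frac12\theta^2\tau_N^2n^{2N+2}$ of the $g$-diagrams have ends in $X\times Z$.*
2. *At most two diagrams, counted over all $g$, have any given support.*
3. *For any diagram $\omega$, we have $\sum_{\omega'}q^{|\omega'\setminus\omega|}\le K_1n^{-1/2}$, where $\omega'$ ranges over the $g$-diagrams whose support meets but differs from that of $\omega$.*

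*Proof.* (1) Each shape has at least $\theta^2n^{2N+2}$ markings with the prescribed $x_u,x_{u'}$ and ends in $X\times Z$. Suppose distinct edges $ij$ and $i'j'$, each written with its smaller colour first, carry the same line. If $j\ne j'$, this determines the free mark $x_j$ from the others. If $j=j'$, it forces $x_i=x_{i'}$. That either determines a free mark or contradicts $g\ne e$. So only $O(n^{2N+1})$ markings repeat a line.

(2) Since edges carry distinct lines, gluing the cells of the support along equal lines reconstructs the coloured disc. There are two choices for which boundary vertex of colour $0$ is $u$. This choice determines the ordered pair of discs, and $x_u=e$ determines the marking. No further choice arises, because an automorphism of a triangulated disc fixing its boundary is trivial.

(3) Fix the shape of $\omega'$, the set $\mathcal F$ of its faces whose cells lie in $\omega$, and the cells of those faces. There are $O(1)$ choices, and $f=|\mathcal F|$ satisfies $1\le f<L$.

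Let $H_0$ be the graph on all $2N+4$ vertices formed by the edges of $\mathcal F$. Obtain $H$ by adding an edge $uu'$ outside the disc. Let $k$ be the rank of $H$, meaning its number of vertices minus its number of components. The ratio of marks along every edge of $H$ is prescribed, and $x_u=e$. There are thus at most $n^{2N+3-k}$ markings, contributing at most

$$n^{2N+3-k}q^{L-f}=O(n^{2-k+f/2}).$$

It remains to show that $f\le2k-5$.

A nontrivial component of $H_0$ with $j$ vertices is a simple plane graph, so it has at most $2j-4$ faces. Its outer face is not in $\mathcal F$, so it contains at most $2(j-1)-3$ members of $\mathcal F$. Summing proves the claim if there are at least two nontrivial components. It also proves the claim if $u,u'$ lie in different components, since $H_0$ then has rank $k-1$.

Otherwise there is one nontrivial component, with $k+1$ vertices, and it contains $u$ and $u'$. With $uu'$ added, it has at most $2k-2$ faces. Two distinct faces border $uu'$, and neither is in $\mathcal F$. Thus $f\le2k-4$.

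Equality would force these two faces to be triangles and all other faces to belong to $\mathcal F$. Their apexes are distinct, since $f\ge1$, and the only common neighbours of $u,u'$ in the shape are $v,w$. The two triangles would therefore be the regions outside the quadrilateral $uvu'w$. Then $\mathcal F$ would fill the disc, contrary to $f<L$. □

### B.3 Proof of Proposition 5

We use Janson's inequality (Janson et al., 2000, Chapter 2). For a family of sets $\omega$, a Bernoulli-$q$ sample contains none of them with probability at most $e^{-\mu^2/\Lambda}$, where

$$\mu=\sum_\omega q^{|\omega|},\qquad\Lambda=\sum_{\omega\cap\omega'\ne\emptyset}q^{|\omega\cup\omega'|}.$$

The second sum is over ordered pairs and includes the diagonal.

**Joining.** Let $t=\lfloor\sqrt n/K_1\rfloor$. Fix $t$ nonidentity elements $g$ and, for each, sets $X_g,Z_g$ of size at least $\theta n$. Consider the distinct supports of their $g$-diagrams with ends in $X_g\times Z_g$. Lemma B.1 and (3) give

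$$\mu\ge\tfrac14\theta^2\tau_N^2(\beta')^{2N+1}nt\ge6nt,\qquad\Lambda\le\mu(1+tK_1n^{-1/2})\le2\mu.$$

None of these supports is sampled with probability at most $e^{-3nt}$. There are at most $(n4^n)^t\le e^{2nt}$ choices of the elements and sets. Since $t\le\theta n$, a Bernoulli-$q$ mask fails to be joining with probability at most $e^{-nt}$.

The next two steps use the thinning and deletion arguments of Rödl & Ruciński (1995). Let $\Omega_0$ be Bernoulli-$p_0$, and put $k=\lfloor\kappa_1n^{3/2}\rfloor$ for a small constant $\kappa_1>0$.

**Tolerance to deletions.** Deleting each cell of $\Omega_0$ with probability $\pi=1-\sqrt{\beta'/\beta}$ produces a Bernoulli-$q$ mask. Suppose that removing some set of at most $k$ cells leaves $\Omega_0$ non-joining. Then the thinned mask is non-joining with conditional probability at least $\pi^k$. Such a set therefore exists with probability at most $\pi^{-k}e^{-nt}\le e^{-nt/2}$, if $\kappa_1$ is small enough.

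**Bounded use of each cell.** The expected number of diagrams supported in $\Omega_0$ is at most $\mu_0=\tau_N^2\beta^{2N+1}n^2$. Let $j=\lfloor k/(2L)\rfloor$. Suppose every removal of at most $k/2$ cells leaves more than $2\mu_0$ diagrams. Greedy selection then gives at least $(2\mu_0)^j$ sequences of $j$ diagrams with disjoint supports in $\Omega_0$. The expected number of such sequences is at most $\mu_0^j$, so this event has probability at most $2^{-j}$.

Outside the two exceptional events, first remove at most $k/2$ cells to leave at most $2\mu_0$ diagrams. Then remove each cell lying in more than $4L\mu_0/k=O(\sqrt n)$ of the remaining diagrams. There are at most $k/2$ such cells, so what remains is a skeleton. □

## C PROOF OF RESTRICTED ISOMETRY

### C.1 Two expansion lemmas

Let $\Omega_0$ be Bernoulli-$p_0$. For a set $W$ of lines, a cell is *private* to $\ell\in W$ if $\ell$ is its only line in $W$. Let $W^-$ consist of the lines of $W$ with fewer than $p_0n/4$ private cells in $\Omega_0$.

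**Lemma C.1 (Private cells).**

1. *With probability at least $1-e^{-\kappa n^{3/2}}$, we have $|(W\cup G_B)^-|\le n/5$ for every $W\subseteq G_A\cup G_D$ with $|W|\le n/10$.*
2. *With probability at least $1-e^{-\kappa\sqrt n}$, we have $|W^-|\le n^{-1/3}|W|$ whenever $|W|\le n/5$, and every line has at most $2p_0n$ cells in $\Omega_0$.*

*Proof.* Different lines have disjoint sets of private cells. If $j$ specified lines each have at least $n/2$ private cells in $G^2$, Chernoff's bound shows that all of them have fewer than $p_0n/4$ in $\Omega_0$ with probability at most $e^{-jp_0n/16}$.

For (1), apply this to $j=\lceil n/10\rceil$ columns. There are at most $8^n$ choices of $W$ and the columns.

For (2), let $|W|=w\ge1$ and $j=\lceil wn^{-1/3}\rceil$. There are at most $(6n)^w\le\exp(jn^{1/3}\log6n)$ choices of $W$ and a $j$-subset. Since $p_0n=\sqrt{\beta n}$, summing over $w$ proves the first assertion. The degree bound is another Chernoff estimate. □

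The *core event* is that $\Omega_0$ contains a skeleton and satisfies part (1). It fails with probability at most $e^{-\kappa n^{3/2}}$.

**Lemma C.2 (A large expander).** *If $g$ is joined, some $V_g\subseteq G_A\cup G_D$ omits fewer than $2\theta n$ vertices and has the following property. Every Hilbert-space-valued function $f$ on $V_g$ has a value $f(i_0)$ with*

$$\sum_{i\in V_g}\|f(i)-f(i_0)\|^2\le204\sum_{ij}\|f(i)-f(j)\|^2,$$

*where the last sum is over the edges of $\mathcal K_g(S)$ inside $V_g$.*

*Proof.* Write $\partial Y$ for the outer vertex boundary of $Y$. If $2\theta n\le|Y|\le1.2n$, the larger side of $Y$ is adjacent to all but fewer than $\theta n$ vertices on the opposite side. Hence $|\partial Y|\ge(1-\theta)n-|Y|/2>|Y|/5$.

Choose a largest $W$ with $|W|\le1.2n$ and $|\partial W|\le|W|/5$, allowing the empty set. Then $|W|<2\theta n$. Let $V_g$ be its complement. By maximality, each $Y\subseteq V_g$ with $|Y|\le n$ has at least $|Y|/5$ boundary vertices in $V_g$.

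Alon (1986) proves that if every set $Y$ of at most half the vertices of a graph has $|\partial Y|\ge\alpha|Y|$, then the second smallest eigenvalue of its unnormalized Laplacian is at least $\alpha^2/(4+2\alpha^2)$. Here this is $1/102$. We obtain the stated inequality with constant $102$ and the mean of $f$ in place of $f(i_0)$. Replacing the mean by its nearest value at most doubles the left side. □

### C.2 From comparisons to lines

Assume the core event, fix a skeleton $S$ and a unitary tuple, and put

$$\mathcal E=p_0^{-1}\sum_{\zeta\in\Omega_0}\Delta(\zeta)^2.$$

For joined $g$, apply Lemma C.2 to the values $A_{ga}A_a^\dagger$ on $G_A$ and $D_{gz}D_z^\dagger$ on $G_D$. Call the selected unitary $U_g$. For other $g$, set $V_g=\emptyset$ and $U_g=I$. Define errors for the three kinds of line by

$$E(a;g)=\|A_{ga}-U_gA_a\|,\qquad E(b;g)=\Delta(g,b),\qquad E(z;g)=\|D_{gz}-U_gD_z\|,$$

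where $a\in G_A$, $b\in G_B$ and $z\in G_D$. By (4), Cauchy–Schwarz and the bounded use of each cell,

$$\sum_g\sum_{\ell\in V_g}E(\ell;g)^2\le204\,LK\sqrt n\sum_{\zeta\in S}\Delta(\zeta)^2\lesssim\mathcal E.\tag{6}$$

Let $E_\alpha(\ell)$ be the least $t\ge0$ such that $E(\ell;g)>t$ for at most $\alpha n$ elements $g$. For any cell $(a,b)$, the four matrices

$$U_gA_aB_b,\qquad A_{ga}B_b,\qquad D_{gab},\qquad U_gD_{ab}$$

form a quadrilateral with side lengths $E(a;g)$, $E(b;ga)$, $E(ab;g)$ and $\Delta(a,b)$. Each side is at most the sum of the other three, and $g\mapsto ga$ is a bijection. Thus, if $\ell_1,\ell_2,\ell_3$ are the lines of a cell $\zeta$ in any order,

$$E_{2\alpha}(\ell_3)\le E_\alpha(\ell_1)+E_\alpha(\ell_2)+\Delta(\zeta),\tag{7}$$

$$\Delta(\zeta)\le E_\alpha(\ell_1)+E_\alpha(\ell_2)+E_\alpha(\ell_3)\qquad(\alpha<1/3).\tag{8}$$

There are at most $4\theta n^2$ pairs $(g,\ell)$ with $\ell\in(G_A\cup G_D)\setminus V_g$. Hence at most $400\theta n=n/10$ lines of $G_A\cup G_D$ are missing from more than $0.01n$ of the sets $V_g$. Let $W_0$ consist of these lines together with all of $G_B$. For $\ell\notin W_0$, Markov's inequality gives

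$$E_{0.02}(\ell)^2\le\frac{100}n\sum_{g:\,\ell\in V_g}E(\ell;g)^2.$$

By (6) and Lemma C.1(1),

$$\sum_{\ell\notin W_0}E_{0.02}(\ell)^2\lesssim\frac{\mathcal E}n,\qquad|W_0^-|\le\frac n5.\tag{9}$$

### C.3 Proof of Theorem 6

Assume also Lemma C.1(2). For each $\ell\in W\setminus W^-$, square (7) and average over its observed private cells. Each cell is used at most once, and each line outside $W$ at most $2p_0n$ times. Since $E_{2\alpha}\le E_\alpha$, we get

$$\sum_{\ell\notin W^-}E_{2\alpha}(\ell)^2\le25\sum_{\ell\notin W}E_\alpha(\ell)^2+\frac{12\mathcal E}n.$$

Set $W_{i+1}=W_i^-$. Then $|W_1|\le n/5$ and $|W_4|\le1/5$, so $W_4$ is empty. Starting from (9), four applications give $\sum_\ell E_{0.32}(\ell)^2\lesssim\mathcal E/n$. By (8),

$$\sum_{\zeta\in G^2}\Delta(\zeta)^2\le3n\sum_\ell E_{0.32}(\ell)^2\lesssim\mathcal E.$$

This is the lower inequality at $p=p_0$. The events used depend only on the mask, so it holds for all tuples at once.

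A Bernoulli-$p$ mask can be coupled to contain $\lfloor p/p_0\rfloor\ge p/(2p_0)$ disjoint masks, each distributed as $\Omega_0$. There are $O(\sqrt n)$ of them. A union bound and summation give the lower inequality for general $p$. The degree bounds follow from Chernoff's inequality.

For the upper inequality, place $\zeta$ on one face of an octahedron and mark the other three vertices independently and uniformly. Three of the remaining faces are uniform on the respective lines of $\zeta$, and four are uniform on $G^2$. Apply Lemma 2, square, take expectations and sum over $\zeta\in\Omega$. The degree bound gives the factor $7(3\cdot2p+4\cdot2p)=98p$. □

## D PROOFS OF EXACT RECOVERY

Following the terminology of erasure decoding (Di et al., 2002), call a set $W$ of lines *stopping* if no cell of $\Omega$ has exactly one line in $W$. Couple the masks so that $\Omega_0\subseteq\Omega$.

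**Lemma D.1 (Reduction to a stopping set).** *On the core event, every unitary tuple with $\Delta=0$ on $\Omega$ admits a stopping set $W$ of size at most $n/5$ such that $\Delta=0$ on all cells avoiding $W$.*

*Proof.* Here $\mathcal E=0$. By (9) and (7), $E_{0.04}$ vanishes outside $W=W_0^-$. By (8), $\Delta$ vanishes on all cells avoiding $W$, and $|W|\le n/5$.

Suppose an observed cell $\zeta$ is private to $\ell\in W$. We show that $\ell$ can be removed from $W$. Let $\zeta'$ be any other cell private to $\ell$. Take an octahedron with colour classes $\{i,i'\}$, $\{j,j'\}$ and $\{k,k'\}$, where the edge $ij$ has the type of $\ell$. Mark $i,j,k,k'$ so that $ijk$ has cell $\zeta$ and $ijk'$ has cell $\zeta'$.

Choose the mark of $j'$ so that its edges to $i,k,k'$ avoid $W$. Then choose the mark of $i'$ so that its edges to $j,j',k,k'$ avoid $W$. Both choices are possible, since each edge excludes at most $|W|\le n/5$ marks. The six faces not containing $ij$ now have zero defect, as does $\zeta$. Lemma 2 gives $\Delta(\zeta')=0$.

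Remove lines in this way until $W$ is stopping. □

Each line of a $w$-element set $W$ has at least $n-w+1$ private cells. Therefore

$$\mathbb P(W\text{ is stopping})\le(1-p)^{w(n-w+1)}.\tag{10}$$

*Proof of Theorem 7.* By (10), a nonempty stopping set of size at most $n/5$ exists with probability at most

$$3n(1-p)^n+\sum_{w\ge2}\big(3n(1-p)^{4n/5}\big)^w=(3+o(1))\,n(1-p)^n,$$

because $pn\ge\sqrt{\beta n}$. The core event fails with probability $e^{-\kappa n^{3/2}}$ at most, which is negligible since $(1-p)^n\ge2^{-n}$.

Outside these events every line is observed, because an unobserved line is a stopping singleton. Lemma D.1 then shows that $\Delta=0$ on $\Omega$ implies $\Delta=0$ everywhere.

For such a tuple, the laws at $(a,a^{-1})$ and $(ga,a^{-1})$ give $A_{ga}A_a^\dagger=D_gD_e^\dagger=:U_g$ for every $a$. Hence $U_{gh}=U_gU_h$, and (5) holds with $P=A_e$ and $Q=D_e$.

Now take a global minimizer. By (2) and the preceding argument, $A_aB_b$ depends only on $ab$. Every product is observed somewhere, so (2) gives $T_{abc}=s^3\mathbf 1_{\{ab=c\}}$ on $G^3$.

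Conversely, suppose a line is unobserved. Negating its slice in the regular tuple leaves (1) unchanged and makes the correct scores on that line negative, so recovery fails. By Bonferroni's inequality, some line is unobserved with probability at least

$$3n(1-p)^n-\tfrac92n^2(1-p)^{2n-1}=(3-o(1))\,n(1-p)^n.\qquad\square$$

*Proof of Corollary 8.* Take $\beta=0.495^2>125/512$. At the stated value of $\bar m$, the failure probability is at most $4ne^{-pn}\le\delta$. Larger values follow by monotonicity.

For the last assertion, fix $0<\epsilon<0.01$ and take $p=(1-\epsilon)\log(1/\delta)/n$. Theorem 7 applies and $p=o(1)$. For large $n$, the failure probability is at least $(1-p)^n=\delta^{1-\epsilon+o(1)}>\delta$. □

*Proof of Theorem 9.* There are $n^{O(\log^2n)}$ groups of order $n$ (Pyber, 1993), and hence at most $n^{4n}$ isotope tables. Put $w_0=10\log n/p=o(n)$. For one table, (10) bounds the probability of a stopping set with $w_0\le|W|\le n/5$ by $8^ne^{-4pnw_0/5}=8^nn^{-8n}$. Since

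$$n^{4n}\big(e^{-\kappa n^{3/2}}+8^nn^{-8n}\big)\le e^{-n},$$

we may assume that, for every table, the core event holds and there is no such stopping set.

Fix a table, relabel it as a group, and take a global minimizer. Every set of unobserved lines is stopping, so there are fewer than $w_0$ such lines. Form a unitary tuple by rescaling the slices of observed lines and using $I$ on the others. Lemma D.1 gives a stopping set $W$ with $|W|<w_0$.

If $(a,b)$ avoids $W$ and all unobserved lines, then $A_aB_b=A_{a'}B_{b'}$ for an observed cell $(a',b')$ with the same product. Its scores are therefore exact by (2). At most $2w_0n$ cells are excluded. □

## E PROOFS OF STABLE RECOVERY

*Proof of Theorem 10.* Put $\gamma=\varepsilon+\eta$. For an observed cell, let $\xi_{ab}$ be its summand in (1) minus $\phi$, increased by $1$ if its label is wrong. Lemma 1 gives $\xi_{ab}\ge0$, with $\xi_{ab}\ge1$ at wrong labels. The regular tuple belongs to $\mathcal B_R$, so

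$$\sum_{(a,b)\in\Omega}\xi_{ab}\le(\varepsilon+3\eta)|\Omega|\lesssim\gamma pn^2.\tag{11}$$

Choose a unitary polar factor for every slice, and let $\Delta$ be the defect of $(\bar A,\bar B,\bar D)$, where $\bar D=\bar C^\dagger$. Define

$$F(a,b)=\|A_aB_b-s^2\bar D_{ab}\|,\qquad H(a,b)=\max_c\big|T_{abc}-s^3\mathbf 1_{\{ab=c\}}\big|.$$

At every cell,

$$F(a,b)\le R\|A_a-s\bar A_a\|+\|B_b-s\bar B_b\|+\Delta(a,b).\tag{12}$$

At an observed cell, $H(a,b)$ and each term on the right of (12) are $O(\sqrt{\xi_{ab}})$. For a correct label this follows from Lemma 1 and the negative-output terms of (1). For a wrong label it follows from boundedness.

Each row and column has at least $pn/2$ observations, so (11) gives

$$\sum_a\|A_a-s\bar A_a\|^2+\sum_b\|B_b-s\bar B_b\|^2\lesssim\gamma n.$$

Theorem 6 and (11) give $\sum_{G^2}\Delta^2\lesssim\gamma n^2$. By (12), $\sum_{G^2}F^2\lesssim\gamma n^2$.

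Finally, put $M(z)=\max_c|s^2\operatorname{tr}(\bar D_zC_c)-s^3\mathbf 1_{\{z=c\}}|$. By Cauchy–Schwarz,

$$|H(a,b)-M(ab)|\le RF(a,b)$$

at every cell. At observed cells this yields $M(ab)^2\lesssim\xi_{ab}$. Each product occurs at least $pn/2$ times, so $\sum_zM(z)^2\lesssim\gamma n$. Applying the same inequality at all cells gives $\sum_{G^2}H^2\lesssim\gamma n^2$.

An incorrect or tied prediction requires $H(a,b)\ge s^3/2$, which proves the last assertion. □

*Proof of Proposition 11.* Choose distinct reals $t_b$, and let $f_a(t)=\prod_{b:(a,b)\in\Omega}(t-t_b)^2$. There are vectors $u_a,v_b\in\mathbb R^k$, with $k\le4pn+1$, such that $u_a^{\mathsf T}v_b=f_a(t_b)$. This number is zero on $\Omega$ and positive elsewhere. For each observed $(a,b)$ with $ab=e$, reset both $u_a$ and $v_b$ to zero. This affects $O(pn)$ rows and columns.

Fix a unit vector $x\in\mathbb R^k$ and a number $J>0$, and define $k\times k$ blocks

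$$A'_a=J\,xu_a^{\mathsf T},\qquad B'_b=v_bx^{\mathsf T},\qquad C'_c=\mathbf 1_{\{c=e\}}\,xx^{\mathsf T}.$$

At every observed cell, $A'_aB'_b=B'_bC'_{ab}=C'_{ab}A'_a=0$. Take the direct sums of these blocks with the leading $(n-k)\times(n-k)$ corners of the regular tuple.

The corners are scaled partial permutation matrices. They give sensitivity at most $3s^4$, zero scores at incorrect outputs, and scores in $[s^3(1-3k/n),s^3]$ at correct outputs. Each observed cell therefore costs $\phi+O(k/n)$, whatever the value of $J$.

For large $J$, the output $e$ has the greatest score at every unobserved cell outside the affected rows and columns. Only $n$ cells have product $e$, so the mispredicted fraction is $1-O(p)$. □
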